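# The Optimal Complexity of Variance Reduction between Finite Sum Minimization and Monotone Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms minimize an average of $n$ smooth convex functions with about $n+\sqrt{n\kappa}$ evaluations, where $\kappa=L/\mu$. For an average of $n$ monotone operators they use about $n+\sqrt n\,\kappa$. We determine the complexity everywhere between these two problems. Suppose the components are monotone and $L$-Lipschitz, the skew parts of their Jacobians have norm at most $\delta$, and the average is $\mu$-strongly monotone. Up to logarithmic factors in $n$ and $\kappa$, the optimal number of component evaluations is
$$
\Big(n+\sqrt{n\kappa}+n^{1/4}\frac{\sqrt{L\delta}}{\mu}+\sqrt n\,\frac{\delta}{\mu}\Big)\log\frac1\epsilon .
$$
In particular, the accelerated rate for minimization survives without an objective function until $\delta$ reaches $\sqrt n\,\mu$, and no further. The upper bound is global, allows nonlinear components and an additional maximal monotone term, and uses only component values. It comes from a forward-backward method with an occasional correction by the resolvent of one component. The lower bound holds for all randomized algorithms, even on affine problems.

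**Keywords:** finite sum minimization, monotone inclusion, variance-reduced algorithms, Catalyst acceleration, near-potential games, lower complexity bounds

## 1 Introduction

Convex programs, convex-concave saddle-point problems and monotone games all ask for a zero of a monotone operator. When the model is built from data or from sampled scenarios, this operator is an average of $n$ components. An algorithm is then judged by the number of components it evaluates.

The best understood case is finite sum minimization. SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) gain a constant factor of accuracy every $O(n+\kappa)$ evaluations. Acceleration lowers this to $O(n+\sqrt{n\kappa})$ (Lin et al., 2015; Allen-Zhu, 2017; Lan and Zhou, 2018), which is essentially optimal (Woodworth and Srebro, 2016).

Variance reduction was carried over to monotone operators by Balamurugan and Bach (2016), and Zhang et al. (2022) gave a common analysis of forward-backward (FB) methods that keep a proxy for each component. Their rates are $n+\kappa^2$ without Catalyst and $n+\sqrt n\,\kappa$ with it; see also Alacaoglu and Malitsky (2022). Zhang et al. (2022) tabulate their rates beside those for minimization and attribute the difference to the larger problem class. This leaves a basic question open. How far can the components be from gradients before the faster rate is lost, and what is the right rate after that?

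Earlier answers need more than component values, or apply to narrower problems. If the operator is supplied as a gradient plus a monotone remainder, *with a separate oracle for each*, then the gradient part can be accelerated. This is known for a single operator (Chen et al., 2017; Chen and Wei, 2023; Lee et al., 2026) and for finite sums (Huang et al., 2022; Jin et al., 2022). Wang and Li (2020) exploit weak coupling in deterministic saddle-point problems. Azizian et al. (2020) show that acceleration tolerates a small imaginary spectrum, with local guarantees for one operator. We know of no earlier bound of order $\sqrt{n\kappa}$ for general non-gradient components accessed only through their values.

We measure the departure from minimization by a bound $\delta$ on the skew part of each component's Jacobian, as in the decomposition of games by Balduzzi et al. (2018). Our main result, Theorems 2 and 3, identifies the optimal complexity for every $\delta\in[0,L]$.

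Our algorithm starts from the random gradient extrapolation method of Lan and Zhou (2018), which evaluates each component at a slowly moving average of the iterates. This lag produces acceleration, but it destabilizes rotation. We show that the method tolerates $\delta=O(\mu)$. We then add a rare correction that removes the lag only where the sampled component has low curvature, and this raises the tolerance to $\delta=O(\sqrt n\,\mu)$. The correction is related to the Newton-like damping of Attouch and László (2020), and it uses shifted component resolvents as in Point-SAGA (Defazio, 2016). We compute these resolvents from component values and count their cost. The analysis rests on a Lyapunov function built from integrals over short segments, so no potential is needed. Catalyst then covers all larger $\delta$.

For the lower bound, we construct affine operators on a subdivided $n$-ary tree. Published lower bounds of order $\sqrt n$ times the condition number, and their analogues without strong monotonicity, use a mean-square Lipschitz condition and span-restricted algorithms (Han et al., 2024; Zhou, 2026). Ours bounds every component individually, tracks $\delta$, and does not restrict the algorithm.

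Section 2 gives the setting. Section 3 presents the corrected FB method, and Section 4 combines it with Catalyst. Section 5 gives the lower bound, and Section 6 summarizes the resulting regimes. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

**Definition 1.** (i) An operator $F$ is *$\mu$-strongly monotone* if $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ whenever $u\in F(x)$ and $v\in F(y)$. It is *monotone* if this holds with $\mu=0$.

(ii) A Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ has *asymmetry at most $\delta$* if $\frac12\|\nabla F(x)-\nabla F(x)^\top\|\le\delta$ for almost every $x$.

With $B=\frac1n\sum_{i=1}^nB_i$, we seek $x^*$ such that
$$
0\in A(x^*)+B(x^*).\tag{1}
$$

**Assumption 1.** (i) $A$ is maximal monotone on $\mathbb R^d$.

(ii) Each $B_i:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and has asymmetry at most $\delta\in[0,L]$.

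(iii) $B$ is $\mu$-strongly monotone with $\mu>0$.

An algorithm knows $n,L,\mu,\delta,A$ and a starting point $x_0$. One *evaluation* returns $B_i(x)$ for a chosen pair $(i,x)$. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x_0-x^*\|^2$. We set $\kappa\triangleq L/\mu$ and
$$
\Pi\triangleq n+\sqrt{n\kappa}+n^{1/4}\frac{\sqrt{L\delta}}{\mu}+\sqrt n\,\frac\delta\mu .\tag{2}
$$

**Example 1 (Minimization).** Gradients of smooth convex functions have $\delta=0$.

**Example 2 (Saddle-point problems).** Let $B_i=(\nabla_uf_i,-\nabla_vf_i)$, where $f_i(u,v)$ is convex-concave and $C^2$. We may take $\delta=\max_i\sup\|\nabla^2_{uv}f_i\|$. The coupling need not be bilinear.

**Example 3 (Games and variational inequalities).** Suppose that in scenario $i$ of a monotone game, each player's cost is a common potential plus a private term. If the private terms have a $\delta$-Lipschitz game mapping, the asymmetry is at most $\delta$. The potential need not be known. An arbitrary monotone $L$-Lipschitz component satisfies Assumption 1(ii) with $\delta=L$.

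Segment integrals take the place of function values and Bregman divergences. For a continuous map $F$, define
$$
P_F(x,y)\triangleq\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt,\qquad D_F(x,y)\triangleq P_F(y,x)-\langle F(y),x-y\rangle .
$$
Note that $P_F(x,y)=-P_F(y,x)$.

**Lemma 1.** *Let $F$ be monotone and $L$-Lipschitz with asymmetry at most $\delta$. For all $x,y,z$:*

*(i) $0\le D_F(x,y)\le\frac L2\|x-y\|^2$. In particular, $\langle F(x),y-x\rangle\le P_F(x,y)\le\langle F(y),y-x\rangle$.*

*(ii) $|P_F(x,y)+P_F(y,z)-P_F(x,z)|\le\delta\|x-y\|\,\|z-y\|$.*

*(iii) $\|F(x)-F(y)\|^2\le4L\,D_F(x,y)+4\delta^2\|x-y\|^2$.*

## 3 Corrected variance-reduced forward-backward splitting

In this section the strong monotonicity lies in $A$, and the asymmetry is moderate. Section 4 reduces Assumption 1 to this case.

**Assumption 2.** $A$ is maximal and $\sigma$-strongly monotone, the $B_i$ satisfy Assumption 1(ii), and $\delta\le\sqrt n\,\sigma/16$.

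The parameters are
$$
\rho=n\sigma,\quad \tau=\max\{1,\sqrt{L/\rho}\},\quad p=\frac1{1+\tau},\quad \gamma=\frac p{4\rho},\quad \theta=1-\frac p{10n}.\tag{3}
$$
Each component has a point $y_i$, a proxy $\phi_i=B_i(y_i)$, and a second proxy $\psi_i$ that is rarely refreshed. For $y,\psi\in\mathbb R^d$, let $r_i(y,\psi)$ be the unique solution $r$ of
$$
B_i(r)+\rho(r-y)=\psi,\tag{4}
$$
and put $s_i(y,\psi)\triangleq y-r_i(y,\psi)$. The algorithm uses approximations $\hat s_i$ satisfying
$$
\|\hat s_i(y,\psi)-s_i(y,\psi)\|\le\frac{\|s_i(y,\psi)\|}{16\tau\sqrt n}.\tag{5}
$$
Corollary 1 below shows how to compute them.

> **Algorithm 1: Corrected variance-reduced FB splitting**
>
> **Input:** $x_0$ and $K$. Set $y_i=x_0$ and $\phi_i=\psi_i=B_i(x_0)$ for all $i\in[n]$.
>
> **For** $k=0,\dots,K-1$:
> 1. Draw $i=I_k$ uniformly from $[n]$. Set $y^+=y_i+p(x_k-y_i)$ and $g_k=B_i(y^+)-\phi_i$.
> 2. With probability $p$, independently of the past, add $\frac{\tau\rho}{p}\big(\hat s_i(y^+,\psi_i)-\hat s_i(y_i,\psi_i)\big)$ to $g_k$ and then set $\psi_i=B_i(y^+)$.
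> 3. Set $y_i=y^+$ and $\phi_i=B_i(y^+)$.
> 4. Set $x_{k+1}=(I+\gamma A)^{-1}\big(x_k-\gamma\big(\frac1n\sum_j\phi_j+\theta g_k\big)\big)$.
>
> **Output:** $x_K$.

We call the method without Step 2 the *plain* method. Up to the choice of constants, it is the method of Lan and Zhou (2018) applied to operators.

To motivate Step 2, let $B_i$ be affine with matrix $C$, and note that $x_k=y^++\tau(y^+-y_i)$. With exact $s_i$, the correction has mean $C(I+C/\rho)^{-1}(x_k-y^+)$. Where $C$ is much smaller than $\rho$, this turns the lagged value $B_i(y^+)$ into the current value $B_i(x_k)$. Where $C$ is much larger than $\rho$, it is nearly symmetric and the lag is kept.

For the analysis, translate $x^*$ to the origin, subtract $B_i(x^*)$ from $B_i$, $\phi_i$ and $\psi_i$, and add $B(x^*)$ to $A$. The recursion and the maps $s_i$ are unaffected. We may therefore assume
$$
x^*=0,\qquad B_i(0)=0\ \text{ for all } i,\qquad 0\in A(0).\tag{6}
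$$
With $r=r_i(y,\psi)$ and $s=y-r$, define
$$
V_i(y,\psi)\triangleq P_{B_i}(r,y)+\langle B_i(r),r\rangle+\frac\rho2\|s\|^2 .
$$
The next lemma shows that $V_i$ can stand in for a function value. The key point is that every error term carries the short length $\|s\|$.

**Lemma 2.** *Suppose Assumption 1(ii) and (6) hold. Write $s=s_i(y,\psi)$ and $s^+=s_i(y^+,\psi)$. Then:*

*(i) $V_i(y,B_i(y))=\langle B_i(y),y\rangle$.*

*(ii) $V_i(y,\psi)\ge P_{B_i}(0,y)+\frac\rho2\|s\|^2-\delta\|s\|\,\|y\|$.*

*(iii) $\langle s^+-s,y^+-y\rangle\ge\|s^+-s\|^2$, and*
$$
\begin{aligned}
V_i(y^+,\psi)-V_i(y,\psi)\le{}&\langle B_i(y^+),y^+-y\rangle+\rho\langle s^+-s,y^+\rangle\\
&-D_{B_i}(y,y^+)+\delta(\|s\|+\|s^+\|)\|y^+-y\|.
\end{aligned}
$$

A superscript $k$ denotes a value at the start of iteration $k$, and $\mathcal F_k$ is the history at that time. Let
$$
W_i^k\triangleq\frac\sigma2\|y_i^k\|^2+\begin{cases}V_i(y_i^k,\psi_i^k)&\text{for Algorithm 1},\\ P_{B_i}(0,y_i^k)&\text{for the plain method}.\end{cases}
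$$

**Lemma 3.** *Suppose Assumption 2 and (6) hold. Run either Algorithm 1 with (5), or the plain method under the further condition $\delta\le\sigma/16$. Then $\|\phi_i^k\|^2\le4\tau^2\rho\,W_i^k$. Moreover, with expectations conditional on $\mathcal F_k$ and $I_k=i$,*
$$
\mathbb E\Big[\langle g_k+\phi_i^k,x_k\rangle-\frac\gamma2\|g_k\|^2\Big]+\frac{3\sigma}4\|x_k\|^2\ \ge\ \frac1p\big(\mathbb EW_i^{k+1}-W_i^k\big)+\frac12W_i^k .\tag{7}
$$

With $\bar\phi^k=\frac1n\sum_i\phi_i^k$, our Lyapunov function is
$$
\Phi_k\triangleq\Big(\frac{2\rho}p+\sigma\Big)\|x_k\|^2+\langle\bar\phi^k,x_k\rangle+\frac\theta p\sum_{i=1}^nW_i^k .
$$

**Theorem 1.** *In either setting of Lemma 3, $\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\theta\Phi_k$. Consequently, with or without the normalization (6),*
$$
\mathbb E\|x_k-x^*\|^2\le\Big(3+\frac{2L}\sigma\Big)\Big(1-\frac p{10n}\Big)^k\|x_0-x^*\|^2 .
$$

For $n=1$ the plain method is deterministic and does not use $\hat s_i$. It can therefore solve (4).

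**Corollary 1.** *Under Assumption 2, a vector satisfying (5) can be computed with $1+\lceil\frac{10}p\ln(1280\,n\tau^4)\rceil$ evaluations of $B_i$. Hence an iteration of Algorithm 1 uses $O(\log(2n\tau))$ evaluations in expectation.*

## 4 Acceleration by Catalyst

We return to Assumption 1 and use the proximal outer loop of Balamurugan and Bach (2016) and Zhang et al. (2022). The regularization is just large enough for Assumption 2:
$$
\sigma=\max\{\mu,\ 16\delta/\sqrt n\}.
$$

> **Algorithm 2: Catalyst**
>
> **Input:** $\check x_0=x_0$ and $\epsilon$. Set $K=\big\lceil\frac{10n}p\ln\big(16(3+2L/\sigma)\sigma^2/\mu^2\big)\big\rceil$ and $S=\big\lceil\frac{2\sigma}\mu\ln\frac1\epsilon\big\rceil$.
>
> **For** $t=0,\dots,S-1$: obtain $\check x_{t+1}$ by running $K$ iterations of Algorithm 1 from $\check x_t$, with $A$ replaced by $x\mapsto A(x)+\sigma(x-\check x_t)$.
>
> **Output:** $\check x_S$.

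A resolvent of the regularized operator costs one resolvent of $A$.

**Lemma 4.** *Under Assumption 1, $\mathbb E\|\check x_{t+1}-x^*\|^2\le\big(1-\frac\mu{4\sigma}\big)^2\,\mathbb E\|\check x_t-x^*\|^2$.*

**Theorem 2.** *Suppose Assumption 1 holds and $0<\epsilon\le1/2$. Algorithm 2 returns an $\epsilon$-solution. Its expected number of evaluations, and its number of resolvents of $A$, are*
$$
O\big(\Pi\,\log(2\kappa)\log(2n\kappa)\log(1/\epsilon)\big).
$$

The correction accounts for the powers of $n$ in (2). With the plain method we would need $\sigma\ge16\delta$, and the last two terms would become $\sqrt{nL\delta}/\mu$ and $n\delta/\mu$.

## 5 Lower complexity bound

We now show that every term of (2) is needed. Throughout this section $A=0$, $x_0=0$ and $\kappa\ge2$.

Take the complete $n$-ary tree of depth $H$. Its nodes, called *hubs*, are the words of length at most $H$ over $[n]$. The edge from a word $\omega$ to $\omega i$ has label $i$. Subdivide each edge into a path $v_0,v_1,\dots,v_w$ directed away from the root. A hub of depth $j$ has mass $m(v)=n^{-j}$. An interior vertex between depths $j$ and $j+1$ has mass $n^{-j-1}/w$.

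Vectors indexed by the vertices form a Euclidean space under $\langle x,z\rangle=\sum_vm(v)x_vz_v$. On a given edge, write $x(t)$ for $x_{v_t}$. Define linear maps $M_i$ by
$$
\langle M_ix,z\rangle=\beta\sum_{\text{edges with label }i}m(v_0)\,\mathcal E(x,z).
$$
The form $\mathcal E$, the constants $\beta,w$, and a decay factor $q\in(0,1)$ are chosen as follows.

**Case I: $\delta\ge32\sqrt n\,\mu$.** Let $\beta=\delta/(8\sqrt n)$, $w=\max\big\{1,\big\lfloor\sqrt{L/(\sqrt n\,\delta)}\big\rfloor\big\}$, $q^2=1-2\mu/\beta$, and
$$
\begin{aligned}
\mathcal E(x,z)={}&w\sum_{t=1}^w\big(x(t)-x(t-1)\big)\big(z(t)-z(t-1)\big)\\
&-\big(x(w)-x(0)\big)\big(z(w)-z(0)\big)+x(w)z(0)-x(0)z(w).
\end{aligned}\tag{8}
$$

**Case II: $\delta<32\sqrt n\,\mu$.** Let $\beta=L/(10n)$, $w=1$, $(1-q)^2/q=\mu/\beta$, and $\mathcal E(x,z)=(x(1)-x(0))(z(1)-z(0))$.

In (8), the skew term carries the solution deep into the tree. The negative symmetric term cancels its coefficient of $x(0)z(w)$, so an evaluation cannot jump from one hub to the next. The path term restores monotonicity, and crossing the path takes $w$ evaluations.

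**Lemma 5.** *There are a diagonal map $\Lambda$ and a vector $b$ supported on the root such that the operators $B_i(x)=(M_i+\Lambda)x-b$ satisfy Assumption 1. The solution $x^*$ equals $q^j$ at every hub of depth $j$, and $\|x^*\|^2\le2/(1-q^2)$.*

Given indices $i_1,\dots,i_T$, let $R_0$ consist of the root. Obtain $R_t$ from $R_{t-1}$ by adding every vertex whose predecessor is in $R_{t-1}$ and is joined to it along an edge with label $i_t$.

**Lemma 6.** *If $x$ is supported on $R_{t-1}$, then $B_{i_t}(x)$ is supported on $R_t$. For each $T$ there is a depth $H$ such that, for every index sequence and every $x$ supported on $R_T$,*
$$
\|x-x^*\|^2\ge\tfrac18\,q^{\,2+12T/(nw)}\|x^*\|^2 .
$$

To handle arbitrary queries, we take many copies of the tree and rotate them at random. This is in the spirit of the reductions from adaptive algorithms to Krylov methods by Nemirovsky (1992) and Chewi et al. (2023).

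**Lemma 7.** *For each $T$ there is a distribution on affine instances satisfying Assumption 1, whose solutions $z^*$ all have the same positive norm, with the following property. For every randomized algorithm making at most $T$ evaluations, with probability at least $3/4$ its output $\hat z$ satisfies*
$$
\|\hat z-z^*\|^2\ge\tfrac1{16}\,q^{\,2+12T/(nw)}\|z^*\|^2 .
$$

**Theorem 3.** *There is a universal constant $c>0$ such that the following holds for all $n\ge1$, $\kappa\ge2$ and $\delta\in[0,L]$. Suppose a randomized algorithm returns an $\epsilon$-solution with at most $\bar T$ expected evaluations on every affine instance of Assumption 1 with $A=0$, in every dimension.*

*(i) If $\kappa\ge n$ or $\delta\ge32\sqrt n\,\mu$, and $\epsilon\le10^{-8}$, then $\bar T\ge c\,\Pi\log(1/\epsilon)$.*

*(ii) If $\kappa<n$, $\delta<32\sqrt n\,\mu$ and $\epsilon\le(40n)^{-4}$, then $\bar T\ge c\,\Pi\log(1/\epsilon)/\log(2n)$.*

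## 6 Summary of the regimes

When $\kappa\le n$, the quantity $\Pi$ has order $n+\sqrt n\,\delta/\mu$. When $\kappa\ge n$, there are three regimes.

| Asymmetry | Catalyst with SAGA or SVRG (Zhang et al., 2022) | Optimal complexity (Theorems 2 and 3) |
|---|---|---|
| $\delta\le\sqrt n\,\mu$ | $\sqrt n\,\kappa$ | $\sqrt{n\kappa}$ |
| $\sqrt n\,\mu\le\delta\le L/\sqrt n$ | $\sqrt n\,\kappa$ | $n^{1/4}\sqrt{L\delta}/\mu$ |
| $L/\sqrt n\le\delta\le L$ | $\sqrt n\,\kappa$ | $\sqrt n\,\delta/\mu$ |

*Table 1: Evaluations needed when $\kappa\ge n$, with logarithmic factors omitted.*

In the first regime, the inclusion is as easy as minimization. This holds even when all components rotate in the same way, so that averaging cancels none of the asymmetry.

The second regime has no counterpart in the bounds for split oracles cited in the introduction. Our hard components are affine, so each is a convex gradient plus a skew map of norm at most $\delta$. The difficulty is that the two parts cannot be evaluated separately.

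For the saddle-point problems of Example 2, running the method of Wang and Li (2020) on the full average costs $\tilde O\big(n\sqrt\kappa+n\sqrt{L\delta}/\mu\big)$ evaluations. Apart from the additive term $n$ and logarithms, Theorem 2 improves this by a factor of at least $\sqrt n$. We do not claim that Theorem 3 holds within this subclass.

## 7 Conclusion and future work

We have determined, up to logarithmic factors, how the complexity of a finite sum problem grows as its components move from convex gradients to general monotone operators. The upper bound comes from a resolvent correction to variance-reduced FB splitting. The lower bound shows that no randomized algorithm does substantially better.

Several questions remain. The upper bound has two extra logarithms and uses a known bound on $\delta$. The hard instances have very large dimension, so faster methods may exist when $d$ is small. We also assumed that each component is monotone, whereas the general analysis of Zhang et al. (2022) needs this only for the average.

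## Appendix A. Proofs for Section 2 (preliminaries)

### A.1 Proof of Lemma 1 (segment integrals)

We drop the subscript $F$.

(i) We have $D(x,y)=\int_0^1\langle F(y+t(x-y))-F(y),x-y\rangle\,dt$. The integrand lies in $[0,Lt\|x-y\|^2]$.

(ii) Suppose first that $F$ is smooth, and put $u=x-y$ and $v=z-y$. The left side is the absolute value of the circulation of $F$ around the triangle $\{y+au+bv: a,b\ge0,\ a+b\le1\}$. By Green's theorem it equals
$$
\Big|\iint\big\langle(\nabla F-\nabla F^\top)u,v\big\rangle\,da\,db\Big|\le\tfrac12\cdot2\delta\|u\|\|v\|.
$$
In general, mollify $F$. This preserves the asymmetry bound, and the mollified maps converge uniformly to $F$.

(iii) Let $g=F(x)-F(y)$ and $z=x-g/L$. By (i) and (ii),
$$
\langle F(y),z-y\rangle\le P(y,z)\le P(y,x)+\langle F(x),z-x\rangle+\frac{\|g\|^2}{2L}+\frac\delta L\|x-y\|\|g\|.
$$
Substituting $P(y,x)=D(x,y)+\langle F(y),x-y\rangle$ gives $\|g\|^2\le2LD(x,y)+2\delta\|x-y\|\|g\|$. The last term is at most $\frac12\|g\|^2+2\delta^2\|x-y\|^2$. ∎

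## Appendix B. Proofs for Section 3 (corrected forward-backward splitting)

We fix $i$, write $F=B_i$, and drop the subscripts on $P$, $D$, $V$ and $W$.

### B.1 Proof of Lemma 2 (substitute for the function value)

(i) If $\psi=F(y)$, then $r=y$ solves (4).

(ii) Lemma 1(i) gives $\langle F(r),r\rangle\ge P(0,r)$. Lemma 1(ii), applied to $(0,y,r)$, gives $P(0,r)+P(r,y)\ge P(0,y)-\delta\|y\|\|s\|$.

(iii) Put $r^+=y^+-s^+$, and let $\Delta y,\Delta r,\Delta s$ denote the increments. By (4), $F(r^+)-F(r)=\rho\Delta s$, so monotonicity gives $\langle\Delta s,\Delta r\rangle\ge0$. Since $\Delta y=\Delta r+\Delta s$, we obtain $\langle\Delta s,\Delta y\rangle\ge\|\Delta s\|^2$ and $\|\Delta r\|\le\|\Delta y\|$.

Lemma 1(ii), applied to $(r,r^+,y^+)$ and to $(r,y,y^+)$, gives
$$
\begin{aligned}
P(r,r^+)+P(r^+,y^+)&\le P(r,y^+)+\delta\|\Delta r\|\|s^+\|,\\
P(r,y^+)&\le P(r,y)+P(y,y^+)+\delta\|s\|\|\Delta y\|.
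\end{aligned}
$$
We also have $P(r,r^+)\ge\langle F(r),\Delta r\rangle$ and $P(y,y^+)=\langle F(y^+),\Delta y\rangle-D(y,y^+)$. Hence
$$
P(r^+,y^+)-P(r,y)\le\langle F(y^+),\Delta y\rangle-D(y,y^+)-\langle F(r),\Delta r\rangle+\delta(\|s\|+\|s^+\|)\|\Delta y\|.
$$
The other two terms of $V$ satisfy
$$
\langle F(r^+),r^+\rangle-\langle F(r),r\rangle=\rho\langle\Delta s,r^+\rangle+\langle F(r),\Delta r\rangle,\qquad
\tfrac\rho2\|s^+\|^2-\tfrac\rho2\|s\|^2\le\rho\langle\Delta s,s^+\rangle .
$$
Add the last three relations and use $r^++s^+=y^+$. ∎

### B.2 Proof of Lemma 3 (one-step bound for a component)

Write $x=x_k$, $y=y_i^k$, $\psi=\psi_i^k$, $W=W_i^k$, $W^+=W_i^{k+1}$ and $D=D(y,y^+)$. Assumption 2 and (3) give
$$
\delta^2\le\rho\sigma/256,\qquad L\le\tau^2\rho,\qquad \tau\ge1.\tag{9}
$$

*Lower bound on $W$.* For Algorithm 1, Lemma 2(ii) and (9) yield
$$
W\ge P(0,y)+\tfrac\rho4\|s\|^2+\tfrac\sigma4\|y\|^2.\tag{10}
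$$
For the plain method, (10) holds without the term in $s$. Since $F(0)=0$, we have $P(0,y)=D(y,0)\ge0$. Lemma 1(iii) then gives
$$
\|F(y)\|^2\le4LP(0,y)+4\delta^2\|y\|^2\le4\tau^2\rho W .
$$

*Two facts common to both methods.* Since $x=y^++\tau\Delta y$,
$$
\|x\|^2=(1+\tau)\|y^+\|^2-\tau\|y\|^2+\tau(1+\tau)\|\Delta y\|^2.\tag{11}
$$
By (9), $4\gamma L\le p\tau^2\le\tau$ and $4\gamma\delta^2\le\sigma/4$. So Lemma 1(iii) gives
$$
\gamma\|F(y^+)-F(y)\|^2\le\tau D+\tfrac\sigma4\tau^2\|\Delta y\|^2.\tag{12}
$$
Because $1/p=1+\tau$, the right side of (7) equals $\frac1p\mathbb EW^+-(\tau+\frac12)W$.

*Algorithm 1.* Expand
$$
\langle F(y^+)+\tau\rho\Delta s,x\rangle=\langle F(y^+),y^+\rangle+\tau\big[\langle F(y^+),\Delta y\rangle+\rho\langle\Delta s,y^+\rangle\big]+\tau^2\rho\langle\Delta s,\Delta y\rangle .
$$
The first term is $V(y^+,F(y^+))$ by Lemma 2(i). Lemma 2(iii) bounds the other two from below. As $\psi$ is refreshed with probability $p$,
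$$
V(y^+,F(y^+))+\tau V(y^+,\psi)=\tfrac1p\,\mathbb EV(y^+,\psi_i^{k+1}).
$$
Adding $\sigma/2$ times (11), we obtain
$$
\begin{aligned}
\langle F(y^+)+\tau\rho\Delta s,x\rangle+\tfrac\sigma2\|x\|^2\ge{}&\tfrac1p\mathbb EW^+-\tau W+\tau D+\tau^2\rho\|\Delta s\|^2\\
&+\tfrac\sigma2\tau^2\|\Delta y\|^2-\tau\delta(\|s\|+\|s^+\|)\|\Delta y\|.
\end{aligned}\tag{13}
$$

Let $e=\hat s_i(y^+,\psi)-\hat s_i(y,\psi)-\Delta s$, so that $\mathbb Eg_k+\phi_i^k=F(y^+)+\tau\rho(\Delta s+e)$. Put $Q=\frac\rho{256}(\|s\|+\|s^+\|)^2$. By (5), $\tau^2\rho^2\|e\|^2/\sigma\le Q$, and hence also $\tau^2\rho\|e\|^2\le Q$. Young's inequality, (9) and (12) give
$$
\begin{aligned}
\tau\delta(\|s\|+\|s^+\|)\|\Delta y\|&\le\tfrac\sigma4\tau^2\|\Delta y\|^2+Q,\\
\tau\rho|\langle e,x\rangle|&\le\tfrac\sigma4\|x\|^2+Q,\\
\tfrac\gamma2\mathbb E\|g_k\|^2&\le\gamma\|F(y^+)-F(y)\|^2+\tfrac14\tau^2\rho\|\Delta s+e\|^2\\
&\le\tau D+\tfrac\sigma4\tau^2\|\Delta y\|^2+\tfrac12\tau^2\rho\|\Delta s\|^2+Q .
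\end{aligned}
$$
Together with (13), these show that the left side of (7) is at least
$$
\tfrac1p\mathbb EW^+-\tau W+\tfrac12\tau^2\rho\|\Delta s\|^2-3Q .
$$
Finally, $\|s^+\|\le\|s\|+\|\Delta s\|$ and (10) give
$$
Q\le\tfrac\rho{32}\|s\|^2+\tfrac\rho{128}\|\Delta s\|^2\le\tfrac18W+\tfrac\rho{128}\|\Delta s\|^2,
$$
which proves (7).

*The plain method.* Here $g_k+\phi_i^k=F(y^+)$. By Lemma 1(i), and Lemma 1(ii) applied to $(0,y,y^+)$,
$$
\begin{aligned}
\langle F(y^+),x\rangle&\ge P(0,y^+)+\tau\big(P(y,y^+)+D\big)\\
&\ge(1+\tau)P(0,y^+)-\tau P(0,y)+\tau D-\tau\delta\|y\|\|\Delta y\|.
\end{aligned}
$$
Since $\delta\le\sigma/16$ and $W\ge\frac\sigma2\|y\|^2$, we have $\tau\delta\|y\|\|\Delta y\|\le\frac\sigma4\tau^2\|\Delta y\|^2+W/128$. Adding $\sigma/2$ times (11) and using (12) gives (7). ∎

### B.3 Proof of Theorem 1 (linear convergence rate)

By Step 4, $(x_k-x_{k+1})/\gamma-\bar\phi^{k+1}-\theta g_k\in A(x_{k+1})$. Since $0\in A(0)$, the inner product of this vector with $x_{k+1}$ is at least $\sigma\|x_{k+1}\|^2$. Therefore
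$$
\begin{aligned}
\Big(\frac1{2\gamma}+\sigma\Big)\|x_{k+1}\|^2+\langle\bar\phi^{k+1},x_{k+1}\rangle
&\le\frac{\|x_k\|^2-\|x_{k+1}-x_k\|^2}{2\gamma}-\theta\langle g_k,x_{k+1}\rangle\\
&\le\frac{\|x_k\|^2}{2\gamma}-\theta\Big(\langle g_k,x_k\rangle-\frac\gamma2\|g_k\|^2\Big).
\end{aligned}
$$
The second line uses Young's inequality and $\theta^2\le\theta$.

Average (7) over $i$, noting that only $W_{I_k}$ changes in iteration $k$. As $1/(2\gamma)=2\rho/p$, we get
$$
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Big(\frac{2\rho}p+\frac{3\sigma}4\Big)\|x_k\|^2+\theta\langle\bar\phi^k,x_k\rangle+\frac\theta p\Big(1-\frac p{2n}\Big)\sum_iW_i^k .
$$
We have $W_i^k\ge0$ and $1-\frac p{2n}\le\theta$. Since $n/p\ge2$, we also have
$$
\frac{2\rho/p+3\sigma/4}{2\rho/p+\sigma}=1-\frac1{8n/p+4}\le\theta .
$$
Thus $\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\theta\Phi_k$.

By the first claim of Lemma 3,
$$
|\langle\bar\phi^k,x_k\rangle|\le\frac\rho p\|x_k\|^2+\frac p{4\rho}\|\bar\phi^k\|^2\le\frac\rho p\|x_k\|^2+\frac{p\tau^2}n\sum_iW_i^k .
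$$
Because $p\tau^2\le\tau\le\theta/p$, it follows that $\Phi_k\ge\frac\rho p\|x_k\|^2$.

At the start, Lemmas 1(i) and 2(i) give $W_i^0\le(L+\sigma/2)\|x_0\|^2$. Hence
$$
\Phi_0\le\Big(\frac{2\rho}p+\sigma+L+\frac np\Big(L+\frac\sigma2\Big)\Big)\|x_0\|^2\le\frac\rho p\Big(3+\frac{2L}\sigma\Big)\|x_0\|^2 .
$$
Combining these bounds proves the theorem. ∎

### B.4 Proof of Corollary 1 (cost of the correction)

Equation (4) is an instance of (1) with the single component $B_i$ and the $\rho$-strongly monotone operator $r\mapsto\rho(r-y)-\psi$. We have $\delta\le\sqrt n\,\sigma/16\le\rho/16$, so Theorem 1 applies to the plain method. For this instance, (3) gives the same $\tau$ and $p$ as before.

Started from $y$, the $J$th iterate $r_J$ satisfies
$$
\|r_J-r_i(y,\psi)\|^2\le5\tau^2e^{-pJ/10}\|s_i(y,\psi)\|^2 .
$$
For $J=\lceil\frac{10}p\ln(1280\,n\tau^4)\rceil$, the vector $\hat s_i=y-r_J$ therefore satisfies (5). An iteration of Algorithm 1 then costs $1+2p(J+1)$ evaluations in expectation. ∎

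## Appendix C. Proofs for Section 4 (Catalyst)

### C.1 Proof of Lemma 4 (one outer loop)

Condition on $\check x_t$, and let $z$ solve the regularized inclusion. Then $\sigma(\check x_t-z)\in(A+B)(z)$, so
$$
\sigma\langle\check x_t-z,z-x^*\rangle\ge\mu\|z-x^*\|^2 .
$$
This implies $\|\check x_t-z\|\le\|\check x_t-x^*\|$ and
$$
\|z-x^*\|\le\frac\sigma{\sigma+\mu}\|\check x_t-x^*\|\le\Big(1-\frac\mu{2\sigma}\Big)\|\check x_t-x^*\| .
$$
The regularized problem satisfies Assumption 2. By Theorem 1 and the choice of $K$, we have $\mathbb E\|\check x_{t+1}-z\|^2\le(\frac\mu{4\sigma})^2\|\check x_t-z\|^2$. Minkowski's inequality completes the proof. ∎

### C.2 Proof of Theorem 2 (total complexity)

Lemma 4 and the choice of $S$ give an $\epsilon$-solution. Since $\mu\le\sigma\le16L$, we have $K=O\big((n+\sqrt{nL/\sigma})\log(2\kappa)\big)$. By Corollary 1, an outer loop uses $n+O(K\log(2n\kappa))$ evaluations in expectation. It also uses $K$ resolvents of $A$. Finally, $S=O(\frac\sigma\mu\log\frac1\epsilon)$ and
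$$
\frac\sigma\mu\Big(n+\sqrt{\frac{nL}\sigma}\Big)\le n+16\sqrt n\,\frac\delta\mu+\sqrt{n\kappa}+4n^{1/4}\frac{\sqrt{L\delta}}\mu\le16\,\Pi .\qquad∎
$$

## Appendix D. Proofs for Section 5 (lower bound)

### D.1 Proof of Lemma 5 (the hard instance)

Let $\bar M=\frac1n\sum_iM_i$. We prescribe a positive vector $x^*$ and define
$$
\Lambda_v=-\frac{(\bar Mx^*)_v}{x_v^*}\ \text{ away from the root},\qquad \Lambda_{\rm root}=\mu,\qquad b=(\bar M+\Lambda)x^* .
$$
Then $b$ is supported on the root and $B(x^*)=0$.

Our vector $x^*$ depends only on the distance from the root. Testing $\bar Mx^*$ against the indicator $\mathbf 1_v$ and dividing by $m(v)$ gives the following rules.

- At an interior vertex, $(\bar Mx^*)_v=w\beta\,\mathcal E(x^*,\mathbf 1_v)$, computed on the edge containing $v$.
- At a hub, $(\bar Mx^*)_v$ is the sum of $\beta\,\mathcal E(x^*,\mathbf 1_v)$ over its incoming edge and over one outgoing edge, when these exist.

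*Case I.* Put $\nu=\mu/\beta\le1/4$, so that $q^2=1-2\nu\ge1/2$. Put $\eta=\frac\nu2(1-\frac1w)$. On an edge leaving depth $j$, set
$$
x^*(t)=q^j\Big(1-(1-q)\frac tw-\frac\nu2\cdot\frac{t(w-t)}{w^2}\Big)\in\big[q^j/2,\ q^j\big].
$$
Substitution in (8) gives
$$
\mathcal E(x^*,\mathbf 1_{v_0})=q^j(q+\eta),\qquad \mathcal E(x^*,\mathbf 1_{v_w})=-q^j(1-\eta),\qquad \mathcal E(x^*,\mathbf 1_{v_t})=-q^j\nu/w\quad(0<t<w).
$$
Thus $\Lambda_v$ equals $\mu q^j/x_v^*$ at an interior vertex, $\frac\beta q\big(2\nu-\eta(1+q)\big)$ at a hub of depth $1,\dots,H-1$, and $\frac\beta q(1-\eta)$ at a leaf. All these values lie in $[\mu,2\beta]$, and $2\beta\le L/4$.

The symmetric part of (8) is its first two terms. It is positive semidefinite by the Cauchy-Schwarz inequality, and it vanishes when $w=1$. For $w\ge2$,
$$
\mathcal E(x,x)\le2w\,x(0)^2+2w\,x(w)^2+4w\sum_{0<t<w}x(t)^2 .
$$
Each hub starts at most one edge with label $i$ and ends at most one. Comparing with the masses, the symmetric part of $M_i$ has norm at most $4\beta nw^2\le L/2$.

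For the skew part, use $m(v_0)=\sqrt n\sqrt{m(v_0)m(v_w)}$ and the Cauchy-Schwarz inequality. Its norm is at most $2\beta\sqrt n=\delta/4$. So each $B_i$ is $\mu$-strongly monotone and $L$-Lipschitz, with asymmetry at most $\delta$.

*Case II.* Set $x^*=q^j$ at depth $j$. Then $\Lambda_v=\beta(1-q)^2/q=\mu$ at depths $1,\dots,H-1$. At the leaves, $\Lambda_v=\beta(1-q)/q=\mu+\beta(1-q)$. Each $M_i$ is symmetric and positive semidefinite, with norm at most $2\beta(n+1)$. Hence $\|M_i+\Lambda\|\le5\beta n+\mu\le L$, and Assumption 1 holds.

In both cases, the hubs of depth $j$ have total mass one. The interior vertices between depths $j$ and $j+1$ have total mass less than one. Therefore $\|x^*\|^2\le2\sum_{j\ge0}q^{2j}$. ∎

### D.2 Proof of Lemma 6 (slow propagation)

Each $R_t$ contains the ancestors of its vertices. When $w\ge2$, the coefficient of $x(0)z(w)$ in (8) is zero. So in all cases $M_i\mathbf 1_v$ is supported on $v$, ancestors of $v$, and the successor of $v$ along an edge with label $i$. Since $\Lambda$ is diagonal and $b$ is supported on the root, the first claim follows.

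A hub $\omega_1\cdots\omega_j$ belongs to $R_T$ only if the word obtained by repeating each of its letters $w$ times is a subsequence of $i_1\cdots i_T$. We show by induction that at most $(T/w)^j/j!$ words of length $j$ have this property. The case $j=0$ is trivial.

For $j\ge1$, order the letters that occur at least $w$ times by the position of their $w$th occurrence. For the $a$th letter in this order, that position is at least $aw$. A word starting with this letter must embed its remaining letters in at most $T-aw$ positions. The number of words is thus at most
$$
\sum_{1\le a\le T/w}\frac{(T/w-a)^{j-1}}{(j-1)!}\le\frac{(T/w)^j}{j!}.
$$

Let $h=\lfloor6T/(nw)\rfloor+1$. At each depth $j\ge h$, the fraction of hubs in $R_T$ is at most $(eT/(nwj))^j<1/2$. Choose $H\ge h$ with $q^{2(H-h+1)}\le1/2$. For $x$ supported on $R_T$, Lemma 5 gives
$$
\|x-x^*\|^2\ge\frac12\sum_{j=h}^Hq^{2j}\ge\frac{q^{2h}}{4(1-q^2)}\ge\frac{q^{2h}}8\|x^*\|^2 .
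$$
The claim follows from $2h\le2+12T/(nw)$. ∎

### D.3 Proof of Lemma 7 (arbitrary randomized algorithms)

Take $H$ from Lemma 6. Identify the tree space isometrically with $\mathbb R^N$ by rescaling coordinates, and put $\ell=8N(T+1)$. On $\mathbb R^{N\times\ell}$ with the Frobenius norm, define
$$
\mathbf B_i(X)=(M_i+\Lambda)X-be_1^\top .
$$
Let $U:\mathbb R^{N\ell}\to\mathbb R^{N\times\ell}$ be a uniformly random linear isometry. The instance has components $z\mapsto U^{-1}\mathbf B_i(Uz)$. It satisfies Assumption 1, and its solution is $z^*=U^{-1}(x^*e_1^\top)$.

Fix the algorithm's random seed. We may assume it makes exactly $T$ queries $(i_t,z_t)$, and we write $z_{T+1}=\hat z$. Let $\Xi_1,\dots,\Xi_{T+1}$ be independent $N\times\ell$ standard Gaussian matrices. Let $E_t\subseteq\mathbb R^\ell$ be the span of the rows of $\Xi_1,\dots,\Xi_t$, and define the increasing subspaces
$$
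\mathcal X_t=\big\{xe_1^\top+Y:\ x\text{ is supported on }R_{t-1},\ \text{every row of }Y\text{ lies in }E_t\big\}.
$$

We generate $U$ gradually, revealing it only on the span $Z$ of the queries and answers so far. By invariance of Haar measure, conditionally on everything revealed, the restriction of $U$ to $Z^\perp$ is a uniform isometry onto $(UZ)^\perp$. We check by induction that $UZ\subseteq\mathcal X_t$ just before $z_t$ is processed, and that $Uz_t\in\mathcal X_t$.

- *Queries.* If $z_t\in Z$, then $Uz_t\in\mathcal X_t$. Otherwise, the image of its normalized component in $Z^\perp$ is uniform on the unit sphere of $(UZ)^\perp$. Generate this image as the normalized projection of $\Xi_t$ onto $(UZ)^\perp$. Then $Uz_t\in UZ+\mathbb R\,\Xi_t\subseteq\mathcal X_t$.
- *Answers.* The image of the answer is $\mathbf B_{i_t}(Uz_t)$. It lies in $\mathcal X_{t+1}$ by Lemma 6, because left multiplication keeps the rows of $Y$ in $E_t$. Its preimage under $U$ is generated with fresh independent randomness.

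Hence $U\hat z=xe_1^\top+Y$, where $x$ is supported on $R_T$ and the rows of $Y$ lie in $E_{T+1}$. Projecting each row onto $E_{T+1}^\perp$ gives
$$
\|\hat z-z^*\|^2\ge\|x-x^*\|^2\operatorname{dist}(e_1,E_{T+1})^2 .
$$
The subspace $E_{T+1}$ is uniformly distributed and has dimension $\ell/8$. By Markov's inequality, $\operatorname{dist}(e_1,E_{T+1})^2\ge1/2$ with probability at least $3/4$. Lemma 6 bounds the other factor for every index sequence, so no independence between the two factors is needed. Averaging over the seed completes the proof. ∎

### D.4 Proof of Theorem 3 (lower complexity bound)

Apply Lemma 7 with $T=\lfloor4\bar T\rfloor$ to the algorithm truncated after $T$ evaluations. Truncation changes the run with probability at most $1/4$. So the original output obeys the bound of Lemma 7 with probability at least $1/2$. Taking expectations gives $\epsilon\ge\frac1{32}q^{2+48\bar T/(nw)}$, that is,
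$$
\bar T\ge\frac{nw}{48\ln(1/q)}\,\ln\frac{q^2}{32\epsilon}.\tag{14}
$$
In each case below, $q^2/32\ge\sqrt\epsilon$. The last logarithm is then at least $\frac12\ln\frac1\epsilon$.

*Case I.* Here $q^2\ge1/2$ and $\ln(1/q)\le2\mu/\beta$. Also $w\ge\frac12\max\big\{1,\sqrt{L/(\sqrt n\,\delta)}\big\}$. Therefore
$$
\frac{nw}{\ln(1/q)}\ge\frac{w\sqrt n\,\delta}{16\mu}\ge\frac1{32}\max\Big\{\sqrt n\,\frac\delta\mu,\ n^{1/4}\frac{\sqrt{L\delta}}\mu\Big\}\ge\frac\Pi{128}.
$$
The last step uses $\delta\ge\sqrt n\,\mu$, which makes these two terms at least $n$ and $\sqrt{n\kappa}$, respectively.

*Case II.* Here $\Pi\le33n+7\sqrt{n\kappa}$ and $q^{-1}+q-2=10n/\kappa$.

If $\kappa\ge n$, then $q\ge1/12$ and $\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{10n/\kappa}$. So $n/\ln(1/q)\ge\sqrt{n\kappa/10}$, while $\Pi\le40\sqrt{n\kappa}$. With Case I and (14), this proves (i).

If $2\le\kappa<n$, then $q\ge1/(7n)$ and $\Pi\le40n$. So $n/\ln(1/q)\ge\Pi/(40\ln(7n))$, and (14) proves (ii). ∎
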